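# Droplets of Laplacian Growth with Vanishing Second Order Free Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which domains the $\tau$-function of Laplacian growth satisfies the zero-curvature condition of second order free probability. We consider Jordan domains of capacity one and area $\pi t$ whose boundary has zero area. First we observe that the second order free cumulants vanish exactly when the Cauchy transform equals $1/(g-a)$, where $g$ is the exterior Riemann mapping and $|a|<1$. Then we prove that, discs apart, such a domain exists if and only if $0<t<(1-|a|)^3(1+|a|)$. For each such pair $(t,a)$ we determine the closure of the set of solutions in the class $\Sigma$. It is convex, and it is described by a boundary inequality for the Monge–Ampère equation. In particular, every bounded convex domain is a Carathéodory limit of homogeneous planar bodies whose attraction has constant magnitude on the boundary. The curves we construct are not claimed to be smooth. For rational potentials, the only solutions are ellipses.

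*2020 Mathematics Subject Classification.* Primary 30C55; Secondary 31A25, 35J96, 46L54, 60B20.

*Key words and phrases.* Laplacian growth, second order freeness, Grunsky coefficient, Cauchy transform, Monge–Ampère equation.

## 1. Introduction

Univalent functions enter random matrix theory both as Riemann mappings of spectra and as inverses of Cauchy transforms. Let $\mathbb D$ be the unit disc, $S^1=\partial\mathbb D$, $\mathbb D^*=\hat{\mathbb C}\setminus\overline{\mathbb D}$, and
$$\Sigma:=\{\psi(w)=w+b_0+b_1w^{-1}+\cdots\mid\psi\text{ univalent in }\mathbb D^*\}.$$
Limits and closures refer to locally uniform convergence, that is, to Carathéodory convergence of the image domains.

By a *droplet* we mean a bounded Jordan domain $D$ of logarithmic capacity one whose boundary has zero area. Its exterior is the image of a unique $\psi\in\Sigma$. We put
$$g:=\psi^{-1},\qquad t:=\frac{\operatorname{area}(D)}{\pi},\qquad G(z):=\frac1{\pi t}\int_D\frac{\mathrm d^2\zeta}{z-\zeta}.$$

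Kostov, Krichever, Mineev-Weinstein, Wiegmann and Zabrodin [KKMWZ] attached to analytic contours a $\tau$-function of the harmonic moments $t_0=t,t_1,t_2,\dots$. The first derivatives $\partial\ln\tau/\partial t_n$, $n\ge1$, are Laurent coefficients of $tG$. The second derivatives are given by
$$\sum_{m,n\ge1}\frac{\partial^2\ln\tau}{\partial t_m\partial t_n}z^{-m-1}\zeta^{-n-1}=\frac{g'(z)g'(\zeta)}{(g(z)-g(\zeta))^2}-\frac1{(z-\zeta)^2},\tag{1.1}$$
cf. Takhtajan [Ta].

Collins, Mingo, Śniady and Speicher [CMSS] obtained the same kernel, with the Cauchy transform in place of $g$, as the covariance of an ensemble whose second order free cumulants vanish. Their examples are the Gaussian and Wishart matrices. Amaba and Friedrich [AF, Section 2] called this vanishing a zero-curvature condition. They proposed a dictionary in which the Riemann mapping corresponds to the Cauchy transform.

A droplet, however, has both a Riemann mapping and a Cauchy transform. This raises the following question.

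> *Which droplets themselves satisfy the zero-curvature condition?*

The condition amounts to $G=1/(g-a)$ for some $a\in\mathbb D$. Ellipses satisfy it with $a=0$, by the classical formula for their potential, cf. [KL]. We have found no other solution, and no study of the question, in the literature.

We show that solutions other than discs exist precisely for
$$0<t<(1-|a|)^3(1+|a|),\tag{1.2}$$
and we determine their closure for every such pair (Theorem 3.3). This answers the question up to closure. We do not classify the individual solutions, and we do not prove any smoothness for those we construct.

Some of the ideas have earlier sources. The stepwise removal of a defect by fine oscillations goes back to Nash [Na]. Our oscillations are concentrated on exponentially small sets, the scaling of Cioranescu and Murat [CM]. The passage between harmonic functions and the planar Monge–Ampère equation is classical, cf. Jörgens [Jö]. Irregular solutions of a different overdetermined problem, for single-layer potentials, are discussed by Ebenfelt, Khavinson and Shapiro [EKS].

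The paper is arranged as follows. In Section 2 we translate the zero-curvature condition into function theory. In Section 3 we introduce the boundary inequality and state the results. Section 4 contains the estimates, and Section 5 the proof of Theorem 3.3. Two shorter proofs are deferred to Appendix A.

## 2. Laplacian Growth and Second Order Free Cumulants

For any droplet, let $G(z,\zeta)$ denote the right-hand side of (1.1). Following [CMSS, Definition 2.10], the generating series $\mathcal R$ of the second order free cumulants is defined by
$$G(z,\zeta)=G'(z)G'(\zeta)\Big\{\mathcal R(G(z),G(\zeta))+\frac1{(G(z)-G(\zeta))^2}\Big\}-\frac1{(z-\zeta)^2}.\tag{2.1}$$

**Definition 2.1.** A droplet is *flat* if $\mathcal R\equiv0$.

**Remark 2.1.** The function $\phi(z):=\bar z-tG(z)$ is holomorphic in $D$. Its primitive $K$ is the *potential* of the droplet. If $\partial D$ is analytic, consider normal $N\times N$ matrices with weight $\exp(-\frac Nt(|z|^2-2\operatorname{Re}K(z)))$ for each eigenvalue, restricted to a small neighbourhood of $\overline D$. Then $G(z)$ and $G(z,\zeta)$ generate their limiting moments and covariances of traces, see [AHM]. For a general droplet, both series are limits of those of its analytic level domains. The proofs below use only Definition 2.1.

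Define the Grunsky operator $B=(\sqrt{mn}\,b_{mn})_{m,n\ge1}$ by
$$\log\frac{\psi(w)-\psi(v)}{w-v}=-\sum_{m,n\ge1}b_{mn}w^{-m}v^{-n}.$$

**Proposition 2.2.** *For a droplet, the following are equivalent:*

1. *it is flat;*
2. *$G=1/(g-a)$ outside $D$, for some $a\in\mathbb D$;*
3. *$(1-BB^*)_{m,1}=t\sqrt m\,a^{m-1}$ for all $m\ge1$, for some $a\in\mathbb D$.*

*In this case $a+b_0$ is the centre of mass of $D$.*

*Proof.* By (2.1), flatness means that the kernel (1.1) does not change when $g$ is replaced by $G$. The kernel is Möbius invariant, and on the diagonal it is one sixth of the Schwarzian derivative. So flatness means that $G$ is a Möbius function of $g$. Since $G\sim1/z$ at infinity, this function is $1/(g-a)$. Since $G$ is bounded, $|a|<1$. The coefficient of $z^{-2}$ gives the centre of mass.

For (3), let $D_\rho$ be the interior of $\psi(\rho S^1)$, where $\rho>1$. For $|v|=\rho<|w|$ we have
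$$\overline{\psi(v)}=\frac{\rho^2}v+\sum_{n\ge0}\bar b_n\rho^{-2n}v^n,\qquad\frac{\psi'(v)}{\psi(w)-\psi(v)}=\frac1{w-v}-\sum_{m,n}nb_{mn}w^{-m}v^{-n-1}.$$
Stokes' theorem and $b_n=b_{1n}$ give
$$\frac1\pi\int_{D_\rho}\frac{\mathrm d^2\zeta}{\psi(w)-\zeta}=\frac{\rho^2}w-\sum_{m,n}nb_{mn}\bar b_{1n}\rho^{-2n}w^{-m}.$$
The rows of $B$ are square summable by Grunsky's inequality. Letting $\rho\downarrow1$ in each coefficient, we get
$$tG(\psi(w))=\sum_{m\ge1}(1-BB^*)_{m,1}\frac{w^{-m}}{\sqrt m}.$$
Hence (2) and (3) are equivalent. ∎

We write $\mathcal Z_{t,a}\subset\Sigma$ for the set of maps $\psi$ of flat droplets with parameters $t$ and $a$. On this set the dictionary of [AF] consists of identities.

| Flat droplet | Free probability |
|---|---|
| $\frac1{\pi t}\int_Dz^n\,\mathrm d^2z$ | first order moments |
| coefficients of (1.1) | second order moments |
| $1/(g-a)$ | Cauchy transform |
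| $\psi(a+1/u)-1/u$ | first order $R$-transform |

In particular, for fixed $a$, convex combinations of the maps $\psi$ correspond to convex combinations of free cumulants.

## 3. A Boundary Inequality for the Monge–Ampère Equation

Fix $t>0$ and $a\in\mathbb D$, and put
$$c:=\frac{t}{2(1-|a|^2)},\qquad M(y):=\frac{y+a}{1+\bar ay},\qquad P(y):=\frac{(1-|a|^2)^2}{|1+\bar ay|^2}\quad(y\in S^1).$$
We identify vectors with complex numbers, and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For a real function $h=\sum\hat h(n)e^{in\theta}$ on $S^1$, primes denote $\theta$-derivatives, and
$$\mathcal Nh:=\sum|n|\hat h(n)e^{in\theta}.$$

We associate with $h$ the function
$$\psi[h](w):=\frac{(w-a)^2}{w}+2\sum_{n\ge1}n\hat h(-n)\Big(\frac{1-\bar aw}{w-a}\Big)^{n-1},\qquad w\in\mathbb D^*.\tag{3.1}$$
The quantity in large brackets is $1/M^{-1}(w)$, and it maps $\mathbb D^*$ conformally onto $\mathbb D$. Hence every $\psi\in\Sigma$ which is smooth up to $S^1$ equals $\psi[h]$ for a smooth real $h$, unique up to an additive constant. For $y\in S^1$ and $w=M(y)$ we have $(w-a)^2/w=P(y)y$. Therefore, for smooth $h$,
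$$\psi[h](M(y))=(P+\mathcal Nh+ih')\,y\qquad\text{on }S^1.\tag{3.2}$$

We use the following special case of a theorem of Caffarelli, Nirenberg and Spruck.

**Theorem 3.1** ([CNS, Theorem 1.1]). *For every real $h\in C^\infty(S^1)$ there is a unique convex $V[h]\in C^\infty(\overline{\mathbb D})$ with $\det\nabla^2V[h]=c^2$ in $\mathbb D$ and $V[h]=h$ on $S^1$.*

**Definition 3.2.** The *margin* of a real $h\in C^\infty(S^1)$ is the function
$$\sigma[h]:=P-c+\mathcal Nh-\partial_rV[h]\qquad\text{on }S^1.$$

Since $V[0]=c(|y|^2-1)/2$, we have $\sigma[0]=P-2c$. As $\min P=(1-|a|)^2$, condition (1.2) says exactly that $\sigma[0]>0$ everywhere. We can now state the main result.

**Theorem 3.3.** *Let $t>0$ and $a\in\mathbb D$.*

*(i) The set $\mathcal Z_{t,a}$ is non-empty if and only if either $t<(1-|a|)^3(1+|a|)$ or $(t,a)=(1,0)$. In the second case the droplets are discs.*

*(ii) If $t<(1-|a|)^3(1+|a|)$, then*
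$$\overline{\mathcal Z_{t,a}}=\overline{\{\psi[h]\mid h\in C^\infty(S^1,\mathbb R),\ \sigma[h]\ge0\}},$$
*and this set is convex.*

*(iii) Under the same assumption, a smooth real $h$ satisfies $\psi[h]\in\overline{\mathcal Z_{t,a}}$ if and only if $\sigma[h]\ge0$.*

For $a=0$, flatness implies $|G|=1$ on $\partial D$. Thus the logarithmic attraction of the homogeneous body $D$ has the same magnitude at all boundary points. The next corollary, proved in Appendix A.1, shows that there are many such bodies.

**Corollary 3.4.** *(i) Let $0<t<1$. Every $\psi\in\Sigma$ with $|\psi'-1|\le\sqrt{1-t}$ belongs to $\overline{\mathcal Z_{t,0}}$. The constant cannot be increased.*

*(ii) The map $\psi\in\Sigma$ of any bounded convex domain of capacity one lies in the closure of $\bigcup_{0<t<1}\mathcal Z_{t,0}$.*

For instance, the unit disc is a limit of flat droplets of any prescribed area less than $\pi$. The algebraic case, treated in Appendix A.2, is rigid.

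**Proposition 3.5.** *A droplet for which $\phi=K'$ is rational is flat if and only if it is bounded by an ellipse or a circle.*

## 4. Auxiliary Estimates

### 4.1. The normal derivative

We use the comparison principle [Gu, Section 1.4]. Let $U_1,U_2$ be convex and $C^2$ in a bounded convex domain, and continuous on its closure. If $\det\nabla^2U_1\ge\det\nabla^2U_2$ inside and $U_1\le U_2$ on the boundary, then $U_1\le U_2$ inside.

A *subsolution* is a convex $V\in C^1(\overline{\mathbb D})\cap C^2(\mathbb D)$ with $\det\nabla^2V\ge c^2$. Let $F_n$ be the Fejér kernel, of mass one. Every $o(1)$ below is uniform on $S^1$.

**Proposition 4.1.** *(i) If $V$ is a subsolution with smooth boundary values $h$, then $\partial_rV[h]\le\partial_rV$ on $S^1$.*

*(ii) The map $h\mapsto\sigma[h]$ is pointwise concave.*

*(iii) If $V$ is any subsolution and $h=V|_{S^1}$, then $\partial_rV[F_n*h]\le F_n*\partial_rV$.*

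*(iv) For smooth $h$ we have $\partial_rV[h]\ge-h''$.*

*(v) If $h_k$ and $h$ are smooth and $h_k\to h$ uniformly, then $\partial_rV[h_k]\ge\partial_rV[h]-o(1)$.*

*Proof.* By comparison, $V\le V[h]$, with equality on $S^1$. This gives (i).

The function $\det^{1/2}$ is concave on positive $2\times2$ matrices. So convex combinations of subsolutions are subsolutions, and so are averages of their rotations. Now (ii) and (iii) follow from (i).

The quantity $h''+\partial_rV[h]$ is the second derivative of $V[h]$ in the tangent direction, which proves (iv).

Finally, $|V[h_k]-V[h]|\le\|h_k-h\|_\infty$ by comparison. For $0<\delta<1$, convexity gives
$$\partial_rV[h_k](y)\ge\frac{V[h_k](y)-V[h_k]((1-\delta)y)}\delta\ge\partial_rV[h](y)-C_h\delta-\frac{2\|h_k-h\|_\infty}\delta.$$
This proves (v). ∎

By (iv), lowering $h''$ can force the normal derivative up. We need to know that it rises no further than this forces it to.

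**Proposition 4.2.** *Let $h$ and $\beta>0$ be smooth on $S^1$. Let $f_N$ be smooth, with $f_N\to0$ in $C^1$ and*
$$h''+f_N''\ge-\partial_rV[h]-\beta.\tag{4.1}$$
*Then $\partial_rV[h+f_N]\le\partial_rV[h]+\beta+o(1)$.*

*Proof.* Fix $0<\varepsilon<1$ and a boundary point, which after a rotation is $y=1$. The choices of $\theta_0$ and $N$ below do not depend on this point. Put $V=V[h]$ and $\beta_0=\beta(1)$, and assume $\|f_N\|_{C^1}\le1$.

Let $L$ be the tangent affine function of $V$ at $1$, and let $U_N=V[h+f_N]-L$. Comparison and convexity give $U_N\ge-\|f_N\|_\infty$ on $\overline{\mathbb D}$. The function $u_N(\theta)=U_N(e^{i\theta})$ has the same value and derivative at $\theta=0$ as $f_N$. By (4.1),
$$u_N''(\theta)\ge-\beta(e^{i\theta})-\langle\nabla V(e^{i\theta})-\nabla V(1),e^{i\theta}\rangle\ge-\beta_0-\varepsilon\qquad(|\theta|\le\theta_0),\tag{4.2}$$
if $\theta_0>0$ is small. We also require $x_0:=1-\cos\theta_0\le2\varepsilon^2/c^2$.

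Write $y=1-x+i\xi$. On the cap $\Omega=\{y\in\mathbb D\mid x<x_0\}$ consider the convex function
$$Q=u_N(0)+u_N'(0)\xi-(\beta_0+4\varepsilon)x+\frac\varepsilon2\xi^2+\frac{c^2}{2\varepsilon}x^2.$$
It satisfies $\det\nabla^2Q=c^2$. Since $\xi^2\le2x$ and $x\le x_0$, we have
$$Q\le u_N(0)+u_N'(0)\xi-(\beta_0+2\varepsilon)x\qquad\text{on }\overline\Omega.$$

On the circular part of $\partial\Omega$ we have $\xi=\sin\theta$ and $x=1-\cos\theta$. There (4.2) gives
$$U_N-Q\ge\frac\varepsilon2\theta^2-C|\theta|^3,$$
where $C$ depends only on $\max\beta$. We decrease $\theta_0$ so that this is non-negative. On the chord $x=x_0$, for all large $N$,
$$Q\le2\|f_N\|_{C^1}-2\varepsilon x_0\le-\|f_N\|_\infty\le U_N.$$

Hence $Q\le U_N$ in $\Omega$, with equality at $y=1$. It follows that $\partial_rU_N(1)\le\partial_rQ(1)=\beta_0+4\varepsilon$, which is the assertion. ∎

### 4.2. Reducing the margin

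**Proposition 4.3.** *Let $A$ and $\beta$ be smooth positive functions on $S^1$. There are smooth real functions $f_N\to0$ in $C^1$ and sets $E_N\subset S^1$ such that:*

*(i) $f_N''\ge-A$, with equality outside $E_N$;*

*(ii) $-o(1)\le-\mathcal Nf_N\le\beta+o(1)$ on $S^1$, and $-\mathcal Nf_N=\beta+o(1)$ on $E_N$.*

*Proof.* Divide $S^1$ into $N$ equal arcs $I_j$ with midpoints $\theta_j$. Put
$$\mu_j=\int_{I_j}A\,\mathrm d\theta\asymp N^{-1},\qquad\ell_j=\exp\big(-\pi\beta(\theta_j)/\mu_j\big).$$
For large $N$ we have $\ell_j<\pi/(2N)$. Fix a smooth probability density $\varrho$ supported in $[-1,1]$, and set
$$\varrho_j(\theta)=\frac{\mu_j}{\ell_j}\varrho\Big(\frac{\theta-\theta_j}{\ell_j}\Big),\qquad E_N=\bigcup_j[\theta_j-\ell_j,\theta_j+\ell_j].$$

Let $f_N$ be the periodic function of mean zero with $f_N''=\sum_j\varrho_j-A$. Then (i) holds. On each $I_j$, the function $f_N''$ has integral zero and $L^1$-norm $O(1/N)$. Therefore $\|f_N\|_{C^1}=O(1/N)$.

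Comparing Fourier coefficients, we have
$$\mathcal Nf_N(\theta)=\frac1\pi\int_0^{2\pi}\log|e^{i\theta}-e^{i\vartheta}|\,f_N''(\vartheta)\,\mathrm d\vartheta.$$
Let $\theta\in I_j$. On an arc $n\ge2$ steps away from $I_j$, the kernel oscillates by $O(1/n)$, so that arc contributes $O(1/(nN))$. The sum of these contributions is $O(N^{-1}\log N)$. The same bound holds for the contribution of $A$ on $I_{j-1}\cup I_j\cup I_{j+1}$. It also holds for $\varrho_{j\pm1}$, whose supports are at distance at least $\pi/(2N)$ from $\theta$.

The remaining term $\varrho_j$ contributes $\frac{\mu_j}\pi\big(\log\max\{\ell_j,|\theta-\theta_j|\}+O(1)\big)$. Thus
$$-\mathcal Nf_N(\theta)=\min\Big\{\beta(\theta_j),\ \frac{\mu_j}\pi\log\frac1{|\theta-\theta_j|}\Big\}+O\Big(\frac{\log N}N\Big),$$
and (ii) follows. ∎

This perturbation lowers the margin everywhere. On $E_N$ it acts through the linear term $\mathcal N$, and outside $E_N$ it acts through convexity.

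**Corollary 4.4.** *Let $h$ be smooth with $\sigma[h]>0$. Put $s=\max\sigma[h]$ and let $\varepsilon>0$. Then there is a smooth $\tilde h$ with*
$$\|\tilde h-h\|_{C^1}\le\varepsilon,\qquad\|\mathcal N(\tilde h-h)\|_\infty\le s,\qquad0<\sigma[\tilde h]\le\tfrac45s.$$

*Proof.* Put $\beta=\sigma[h]/4$ and $A=h''+\partial_rV[h]+\beta$. By Proposition 4.1(iv), $A>0$. Take $f_N$ from Proposition 4.3. Then (4.1) holds, with equality outside $E_N$. We have
$$\sigma[h+f_N]=4\beta-\alpha_N-\eta_N,$$
where
$$\alpha_N:=\partial_rV[h+f_N]-\partial_rV[h],\qquad\eta_N:=-\mathcal Nf_N.$$

By Propositions 4.1(v), 4.2 and 4.3, both $\alpha_N$ and $\eta_N$ lie between $-o(1)$ and $\beta+o(1)$. On $E_N$ we have $\eta_N=\beta+o(1)$. Outside $E_N$, Proposition 4.1(iv) applied to $h+f_N$ gives $\alpha_N\ge\beta$. Consequently
$$2\beta-o(1)\le\sigma[h+f_N]\le3\beta+o(1)\qquad\text{on }S^1.$$
Take $\tilde h=h+f_N$ with $N$ large. ∎

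### 4.3. The convex function of a flat droplet

We recall the theorem of Radó, Kneser and Choquet. It is usually stated for the disc, and it transfers to Jordan domains by the Riemann mapping.

**Theorem 4.5** ([Du, Section 3.1]). *Let $Y$ be harmonic in a Jordan domain $D$ and continuous on $\overline D$. Suppose that it maps $\partial D$ by an orientation-preserving homeomorphism onto the boundary of a bounded convex domain. Then $Y$ is a homeomorphism between the closed domains, and its Jacobian is positive in $D$.*

**Proposition 4.6.** *Let $\psi\in\mathcal Z_{t,a}$. There is a convex $V\in C^1(\overline{\mathbb D})\cap C^\infty(\mathbb D)$ with $\det\nabla^2V=c^2$ whose boundary values $h$ satisfy $\psi=\psi[h]$ and*
$$\partial_rV=P-c+\mathcal Nh\tag{4.3}$$
*in the sense of Fourier coefficients. In particular, $\mathcal Nh$ is continuous.*

*Proof.* The function $Y:=(1-|a|^2)\overline G-a$ is continuous on $\overline D$. For $y\in S^1$ we have $(1-|a|^2)/(M(y)-a)=\bar y+\bar a$. So flatness gives
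$$Y(\psi(M(y)))=y.$$
In $D$ we have $\bar\partial G=1/t$, and hence $\partial Y=1/(2c)$. Thus $Y$ is harmonic, and its Jacobian matrix is symmetric with trace $1/c$. By Theorem 4.5, $Y$ is a homeomorphism onto $\overline{\mathbb D}$, and the eigenvalues $\lambda_1,\lambda_2$ of this matrix are positive.

The inverse map also has a symmetric Jacobian matrix. So
$$Y^{-1}(y)=\nabla V(y)+cy$$
for some $V\in C^1(\overline{\mathbb D})\cap C^\infty(\mathbb D)$. The eigenvalues of $\nabla^2V$ are
$$\frac1{\lambda_1}-c=\frac{c\lambda_2}{\lambda_1},\qquad\frac1{\lambda_2}-c=\frac{c\lambda_1}{\lambda_2}.$$
Hence $V$ is convex and $\det\nabla^2V=c^2$.

On $S^1$ we have $(\partial_rV+c+ih')y=\psi(M(y))$, that is,
$$\partial_rV+c-P+ih'=y^{-1}(\psi-\psi[0])(M(y)).$$
The right-hand side has only negative Fourier modes. So for $n\ge0$, the $n$-th coefficient of the real function $\partial_rV+c-P$ is $n\hat h(n)$. This is (4.3). Comparing the negative modes then gives $\psi=\psi[h]$. ∎

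## 5. Proof of Theorem 3.3

The main step is the following existence statement.

**Proposition 5.1.** *If $h$ is smooth and $\sigma[h]>0$, then $\psi[h]\in\overline{\mathcal Z_{t,a}}$.*

*Proof.* Fix $\varepsilon>0$. Put $h_0=h$ and $s=\max\sigma[h]$. By Corollary 4.4 there are smooth $h_k$ with
$$\|h_{k+1}-h_k\|_{C^1}\le2^{-k-1}\varepsilon,\qquad\|\mathcal N(h_{k+1}-h_k)\|_\infty\le(\tfrac45)^ks,\qquad0<\sigma[h_k]\le(\tfrac45)^ks.$$
By (3.2) and the maximum principle, $\psi[h_k]$ converges uniformly on $|w|\ge1$ to a function $\psi(w)=w+O(1)$. By (3.1),
$$|\psi(w)-\psi[h](w)|\le2\varepsilon\Big(1-\Big|\frac{1-\bar aw}{w-a}\Big|\Big)^{-2},\qquad|w|>1.$$
Since $\varepsilon$ is arbitrary, it suffices to prove that $\psi\in\mathcal Z_{t,a}$.

*The boundary is a Jordan curve.* Put $X_k(y)=\nabla V[h_k](y)+cy$. By convexity,
$$\langle X_k(y)-X_k(y'),y-y'\rangle\ge c|y-y'|^2.$$
So $X_k$ is an orientation-preserving diffeomorphism of $\overline{\mathbb D}$ onto the closure of a smooth Jordan domain $D_k$. On $S^1$, (3.2) gives
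$$X_k(y)=\psi[h_k](M(y))-\sigma[h_k](y)\,y.$$
Thus $X_k|_{S^1}$ converges uniformly to $\gamma:=\psi\circ M|_{S^1}$, and
$$\langle\gamma(y)-\gamma(y'),y-y'\rangle\ge c|y-y'|^2\qquad(y,y'\in S^1).\tag{5.1}$$
Hence $\Gamma=\gamma(S^1)$ is a Jordan curve. Let $D$ be its interior.

*The curve has zero area.* For $0\le\lambda\le1$ put $\gamma_\lambda(y)=\gamma(y)+\lambda y$. If $y\ne y'$, then (5.1) gives
$$\langle\gamma_\lambda(y)-\gamma_{\lambda'}(y'),y-y'\rangle\ge c|y-y'|^2+(\lambda+\lambda')(1-\langle y,y'\rangle)>0.$$
So the curves $\gamma_\lambda(S^1)$ are pairwise disjoint. It also follows from (5.1) that
$$|\gamma_\lambda(y)-\gamma_\lambda(y')|\ge|\gamma(y)-\gamma(y')|.$$
Therefore $\Gamma$ is a $1$-Lipschitz image of each of these curves, and each has area at least that of $\Gamma$. There are infinitely many of them in a bounded set, so $\Gamma$ has zero area.

*The map $\psi$ is univalent.* For $z\notin\Gamma$, the winding number of $\gamma$ about $z$ is $\lim_k\mathbf 1_{D_k}(z)$. Being non-negative, it equals $\mathbf 1_D(z)$. By the argument principle, $\psi$ takes each value outside $\overline D$ exactly once in $\mathbb D^*$, and it omits $D$. As an open map, it also omits $\Gamma=\partial D$. So $D$ is a droplet with map $\psi$. Moreover, $\mathbf 1_{D_k}\to\mathbf 1_D$ almost everywhere, and the $D_k$ are uniformly bounded.

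*The droplet is flat.* Let $\mu$ and $c^2/\mu$ be the eigenvalues of $\nabla^2V[h_k]$ at a point. The Jacobian matrix of $Y_k=X_k^{-1}$ at the corresponding point is symmetric, with trace
$$\frac1{c+\mu}+\frac1{c+c^2/\mu}=\frac1c.$$
Hence $\bar\partial\,\overline{Y_k}=1/(2c)$. For a polynomial $p$, Stokes' theorem and an integration by parts give
$$\frac1\pi\int_{D_k}p'\,\mathrm d^2z=\frac{2c}{2\pi i}\oint_{\partial D_k}p'\,\overline{Y_k}\,\mathrm dz=\frac{2c}{2\pi i}\oint_{S^1}p(X_k(y))\frac{\mathrm dy}{y^2}.$$

The last integral involves no derivative of $X_k$, so we may let $k\to\infty$. Then we substitute $w=M(y)$, for which
$$\frac{\mathrm dy}{y^2}=\frac{(1-|a|^2)\,\mathrm dw}{(w-a)^2},$$
and move the contour to $|w|=2$. The result is
$$\frac1\pi\int_Dp'\,\mathrm d^2z=\frac t{2\pi i}\oint_{|w|=2}\frac{p(\psi(w))}{(w-a)^2}\,\mathrm dw=\frac t{2\pi i}\oint_{\psi(2S^1)}\frac{p'(z)}{g(z)-a}\,\mathrm dz.$$
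For $p(z)=z$, this says that $D$ has area $\pi t$. For general $p$, it says that $G$ and $1/(g-a)$ have the same expansion at infinity. They therefore agree outside $D$, and $\psi\in\mathcal Z_{t,a}$. ∎

*Proof of Theorem 3.3.* (i) If (1.2) holds, then $\sigma[0]>0$, and $\mathcal Z_{t,a}\ne\emptyset$ by Proposition 5.1. Discs of radius one are flat, with $(t,a)=(1,0)$.

Conversely, let $\psi\in\mathcal Z_{t,a}$, and take $V$ and $h$ from Proposition 4.6. The harmonic extension $H$ of $h$ lies in $C^1(\overline{\mathbb D})$, because $h'$ and $\mathcal Nh$ are continuous. Consider
$$\Phi=V-H-\tfrac c2(|y|^2-1).$$
This function is subharmonic, since $\Delta V\ge2(\det\nabla^2V)^{1/2}=2c$. It vanishes on $S^1$, and there $\partial_r\Phi=P-2c$ by (4.3).

If $\Phi\not\equiv0$, Hopf's lemma gives $P-2c>0$ at every point, which is (1.2). If $\Phi\equiv0$, then $P\equiv2c$, so $a=0$ and $t=1$. Finally, the area formula
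$$t=1-\sum_{n\ge1}n|b_n|^2\tag{5.2}$$
shows that a droplet with $t=1$ is a disc.

(ii) Suppose $\sigma[h]\ge0$. By concavity, $\sigma[(1-\varepsilon)h]\ge\varepsilon\sigma[0]>0$ for $0<\varepsilon<1$. Applying Proposition 5.1 and letting $\varepsilon\to0$, we obtain $\psi[h]\in\overline{\mathcal Z_{t,a}}$.

Conversely, let $\psi\in\mathcal Z_{t,a}$, with $V$ and $h$ as above. Proposition 4.1(iii) and (4.3) give
$$\sigma[F_n*h]\ge P-F_n*P=o(1).$$
For fixed $\varepsilon\in(0,1)$, concavity therefore gives $\sigma[(1-\varepsilon)F_n*h]>0$ for all large $n$. By (3.1), the maps $\psi[(1-\varepsilon)F_n*h]$ tend to $\psi$ as $n\to\infty$ and then $\varepsilon\to0$.

This proves that the two closures agree. They are convex, because $\sigma$ is concave and $h\mapsto\psi[h]$ is affine.

(iii) One implication is contained in (ii). For the other, let $h$ be smooth with $\psi[h]\in\overline{\mathcal Z_{t,a}}$. By (ii), there are smooth $h_k$ with $\sigma[h_k]\ge0$ and $\psi[h_k]\to\psi[h]$. We may assume that $h$ and all $h_k$ have mean zero. By (3.1) their Fourier coefficients converge, so $F_n*h_k\to F_n*h$ in $C^\infty$ for each $n$.

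Proposition 4.1(iii) gives
$$\partial_rV[F_n*h_k]\le F_n*P-c+\mathcal N(F_n*h_k).$$
Let $k\to\infty$ and then $n\to\infty$, using Proposition 4.1(v) each time. We obtain $\partial_rV[h]\le P-c+\mathcal Nh$, that is, $\sigma[h]\ge0$. ∎

## Appendix A

### A.1. Proof of Corollary 3.4

Here $a=0$, $P=1$ and $c=t/2$. Write $\psi(w)=w+R(1/w)$.

(i) Replacing $\psi$ by $\psi(\rho w)/\rho$ and letting $\rho\downarrow1$ at the end, we may assume that $\psi=\psi[h]$ with $h$ smooth. By the maximum principle, $|R'|\le\sqrt{1-t}$ in $\mathbb D$.

By (3.1), the harmonic extension $H$ of $h$ satisfies $\nabla H(y)=R(\bar y)$. So the Hessian of
$$V=H+\tfrac{1-c}2(|y|^2-1)$$
has eigenvalues $1-c\pm|R'(\bar y)|$. Their sum is positive, and their product is at least $(1-c)^2-(1-2c)=c^2$. Thus $V$ is a subsolution, and Proposition 4.1(i) gives $\sigma[h]\ge0$. Now Theorem 3.3 applies.

By (5.2), $|b_1|\le\sqrt{1-t}$ on $\overline{\mathcal Z_{t,0}}$. The maps $w+b_1/w$ therefore show that the constant is sharp.

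(ii) The harmonic extension of $\psi|_{S^1}$ to $\mathbb D$ is $y+R(\bar y)$. For a convex domain, Theorem 4.5 gives $|R'|<1$. Hence $|\psi'(\rho w)-1|\le\rho^{-2}$ on $\mathbb D^*$ for $\rho>1$. By (i), $\psi(\rho w)/\rho$ belongs to $\overline{\mathcal Z_{t,0}}$ with $t=1-\rho^{-4}$. Let $\rho\downarrow1$. ∎

### A.2. Proof of Proposition 3.5

For $\psi=w+b_1/w$ with $|b_1|<1$, we have $\bar z=\bar b_1z+t/g(z)$ on the boundary. Stokes' theorem and Cauchy's formula give $G=1/g$ outside. So ellipses are flat.

Conversely, let $D$ be a flat droplet, not a disc, with $\phi$ rational. Then $t<1$, and $\phi$ has no pole in $\overline D$. Put $\psi^*(w)=\overline{\psi(1/\bar w)}$. On $S^1$ we have
$$\phi\circ\psi=\psi^*-\frac t{w-a}.\tag{A.1}$$
The left side is meromorphic in $\mathbb D^*$, and the right side is meromorphic in $\mathbb D$. Both are continuous up to $S^1$. By Morera's theorem, $\psi$ is rational, of some degree $n\ge2$, and (A.1) holds identically. The only pole of $\psi^*$ in $\overline{\mathbb D}$ is a simple pole at $0$ with residue $1$.

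If $a\ne0$, the right side of (A.1) has degree $n+1$. This is impossible, because the degree of the left side is a multiple of $n$. So $a=0$, both sides have degree $n$, and $\phi$ is a Möbius map.

If $\phi$ is affine, (A.1) shows that the only finite pole of $\psi$ is a simple pole at $0$. Then $\partial D$ is an ellipse.

Otherwise $\phi$ has a finite pole $z_*\notin\overline D$. The function $\psi$ takes the value $z_*$ once in $\mathbb D^*$. By (A.1), it takes this value exactly once in $\overline{\mathbb D}$, namely at $0$. So $n=2$, and
$$\psi(w)=w+b_0+\frac b{w-q},\qquad0<|q|<1.$$
The poles of the right side of (A.1) are $0$ and $1/\bar q$. Hence $\psi(0)=\psi(1/\bar q)$, which gives $b=-q(1/\bar q-q)$ and $|b|=1-|q|^2$. But then (5.2) yields
$$t=1-\frac{|b|^2}{(1-|q|^2)^2}=0,$$
a contradiction. ∎
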